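# Strong Structural Controllability of Networks under Edge-by-Edge Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when a strongly structurally controllable directed network can be turned into any other one with the same control nodes by adding or deleting one edge at a time, without ever losing strong structural controllability. Only the edges of a given host graph may be used. We prove that this is possible whenever every nonempty set of non-control nodes has more outside in-neighbors in the host than its independence number. More generally, a surplus of $\sigma$ in this condition forces the reduced homology of the cubical complex formed by these networks to vanish below degree $\sigma$, and this bound is sharp. If each control node may be linked to every non-control node, the condition asks for one control node more than the Gallai–Milgram bound, and in this case we construct the rewiring in polynomial time. Finally, when all links are available and there are $m$ control nodes, the complex is shown to be homotopy equivalent to a wedge of $(m-1)$-spheres, whose number is given in closed form.

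## I. Introduction

A network is strongly structurally controllable (SSC) if it is controllable for all nonzero values of its edge weights [2]. When the diagonal entries of the system matrix are arbitrary, this holds exactly when the control nodes form a zero forcing set (ZFS) [3], [4]. Mousavi, Haeri, and Mesbahi [1] used this criterion to study changes in the structure of a network. They showed that every SSC network belongs to a class $\mathcal G^{\mathcal C,T}$, consisting of all graphs between a set of node-disjoint chains $\mathcal C$ and an associated perfect graph. Inside one class, edges can be switched on and off freely, even over time. Patterns with optional edges are also treated in [5], and edge augmentation for Laplacian networks in [6].

The chain edges of a class are never switched off. Hence, these results do not say whether a network can migrate to a prescribed new topology while remaining SSC, for example when the links forming its chains have to be retired. Such a migration must pass through overlapping classes. This leads to the question of the present paper: *how do the classes $\mathcal G^{\mathcal C,T}$ fit together, and when can every SSC network be rewired into every other one?* To our knowledge, this question has not been considered. The reconfiguration of zero forcing sets in [7] keeps the graph fixed and moves the set, whereas we keep the set fixed and change the graph.

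In §III, we assemble the classes into a cubical complex, called the *rewiring complex*, and reduce it to a smaller complex built from forests. When all links are available, we determine its homotopy type. In particular, with one control node it has $(n-1)!$ components, where $n$ is the number of nodes, while with two or more it is connected.

In §IV, the available links form an arbitrary directed host graph. We give a sufficient Hall-type condition for rewirability and, more generally, for the vanishing of homology of the rewiring complex. Suppose, for example, that each control node may be linked to every non-control node, and that the non-control nodes have independence number $\alpha$. By the Gallai–Milgram theorem [8], $\alpha$ control nodes suffice for an SSC network to exist. We show that $\alpha+1$ suffice for rewiring, that each further control node removes one more homology group, and that these bounds cannot be improved in general.

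The proof uses the topological Hall theorem [9], [10] in the higher-dimensional form due to Wdowinski [11]. Its main new ingredient is a homology bound for Kozlov's complex of directed forests [12]. The topology of that complex has been determined for special families, such as complete graphs [12], acyclic graphs [13], and graphs with no directed cycle of length at least three [14]. Our bound holds for every directed graph and depends only on its size and independence number.

The argument of §IV does not produce short rewiring sequences. In §V, we give a polynomial-time construction for the case in which each control node may be linked to every non-control node. It builds on the exchange argument of [8] and on the passage to an acyclic spanning subgraph through a search forest, an idea we take from [15]. Concluding remarks appear in §VI.

## II. Notation and Preliminaries

*Notation:* Graphs are finite and directed, and may contain pairs of opposite edges. An edge $(u,v)$ has tail $u$ and head $v$. Spanning subgraphs are identified with their edge sets. A set of nodes is independent if no edge joins two of its members, and $\alpha(D)$ is the largest size of an independent set of $D$. The subgraph induced by $I$ is $D[I]$.

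A *forest* is an edge set with no directed cycle in which every node has at most one outgoing edge. Each component, or tree, has exactly one node with no outgoing edge, its *root*. Isolated nodes count as trees. The forests of $D$ form a simplicial complex $\Delta(D)$ whose vertices are the edges of $D$. Up to reversal of edges, this is the complex of [12].

Homology has integer coefficients. Reduced homology is denoted by $\tilde H_i$, and $\tilde H_{-1}(X)=0$ means that $X$ is nonempty. We use the following standard facts.

**Proposition 1** ([16, Thm. 10.6], [17, §4.G]). *Let a finite polyhedral complex $X$ be covered by finitely many subcomplexes.*

1. *If every nonempty intersection of members of the cover is contractible, then $X$ is homotopy equivalent to the nerve of the cover.*
2. *If, for all $t\ge1$, every nonempty intersection of $t$ members is $(q-t+1)$-connected, then $X$ is $q$-connected if and only if the nerve is.*
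3. *Let $X^0$ be a subcomplex. If $X^0\cap X'\hookrightarrow X'$ is a homotopy equivalence for every intersection $X'$ of one or more members, then so is $X^0\hookrightarrow X$.*

### A. Problem setup

Let $V$ be a set of $n$ nodes, and let $Z\subset V$ be a set of $m\ge1$ *control nodes*. The other nodes are called *followers*. They form a set $W$ of size $k=n-m\ge1$. A network with graph $G$ has the dynamics
$$\dot x(t)=Ax(t)+Bu(t),$$
where the columns of $B$ are the unit vectors indexed by $Z$. For $i\neq j$, we have $A_{ij}\ne0$ if and only if $(j,i)\in G$, and the diagonal of $A$ is arbitrary. We call $G$ SSC if $(A,B)$ is controllable for every such $A$.

Color $Z$ black and $W$ white. A black node with exactly one white out-neighbor *forces* that neighbor to become black. The final black set does not depend on the order of the forces, and $Z$ is a ZFS if this set is $V$.

**Theorem 1** ([3]). *A graph $G$ is SSC if and only if $Z$ is a ZFS of $G$.*

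The available links form a *host* graph $\Gamma$ on $V$. Self-loops and edges entering $Z$ have no effect on forcing and can be switched at any time. We therefore assume that $\Gamma$ has none.

**Definition 1.** A *switch* is the addition or deletion of one directed edge of $\Gamma$. A *rewiring sequence* is a sequence of SSC subgraphs of $\Gamma$ in which consecutive members differ by a switch. The host is *rewirable* if it has an SSC subgraph and any two SSC subgraphs are joined by a rewiring sequence.

By ramping one weight at a time to or from zero, a rewiring sequence gives a continuous matrix function $A(t)$ such that $(A(t),B)$ is controllable for every fixed $t$.

## III. The Rewiring Complex

For $G\subseteq G'\subseteq E(\Gamma)$, let $[G,G']$ be the face of the cube $[0,1]^{E(\Gamma)}$ whose vertices are the indicator vectors of the graphs between $G$ and $G'$.

**Definition 2.** The *rewiring complex* $X(\Gamma)$ is the union of the faces $[G,G']$ all of whose vertices are SSC.

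In the terminology of [1], a face is an SSC network together with an additive edge-set. It represents a batch of switches that is safe in whatever order the switches take effect. Every class $\mathcal G^{\mathcal C,T}$ whose chains lie in $\Gamma$ gives a face. The host is rewirable exactly when $X(\Gamma)$ is nonempty and connected.

### A. Reduction to forests

We decompose $X=X(\Gamma)$ according to the first force. For an edge $e$ leaving a control node $u$, let $X_e$ consist of the points $x\in X$ with $x_e=1$ and $x_{e'}=0$ for all other edges $e'$ leaving $u$. For a nonempty set $f$ of edges leaving control nodes, put $X_f=\bigcap_{e\in f}X_e$. This set is empty if two edges of $f$ have the same tail.

Suppose that the tails of $f$ are distinct. Define a host $\Gamma_f$ by deleting these tails, declaring the heads of $f$ to be control nodes, and deleting the edges entering these heads. If $f$ has $s\geq 1$ distinct heads, then $\Gamma_f$ has $m-|f|+s$ control nodes and $k-s$ followers. A host without followers has no edges, and its rewiring complex is a point. Let $E_f$ be the set of edges of $\Gamma$ that enter a head of $f$ and do not leave a tail of $f$.

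**Lemma 1.** *The subcomplexes $X_e$ cover $X$. If $f$ has distinct tails, then, after omitting constant coordinates,*
$$X_f=X(\Gamma_f)\times[0,1]^{E_f}.\tag{1}$$

*Proof:* Suppose that a face $[G,G']$ of $X$ lies in no $X_e$. Then, whenever a control node has exactly one outgoing edge in $G'$, that edge is not in $G$. Deleting all such edges from $G'$ gives a vertex of the face in which no force is possible, a contradiction.

Now consider a graph in which the edges leaving the tails of $f$ are exactly those of $f$, and perform the forces along $f$ first. Afterwards, the tails of $f$ and the edges of $E_f$ play no role. Thus, the graph is SSC if and only if its restriction to $\Gamma_f$ is SSC, which gives (1). ∎

Applying Lemma 1 repeatedly gives one list of forces that is valid in all graphs of a given face. By the proof of [1, Thm. 3], the face then lies in a class $\mathcal G^{\mathcal C,T}$. Thus, $X(\Gamma)$ is the union of these classes, restricted to the host.

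Call a forest of $\Gamma$ *covering* if every follower is the head of at least one of its edges. A covering forest is SSC. Indeed, as long as white nodes remain, one of them has no white in-neighbor, and any of its in-neighbors forces it. Define
$$Y(\Gamma)=\Big\{x\in\mathbb R_{\ge0}^{E(\Gamma)}:\ \operatorname{supp}x\text{ is a forest},\ \ \sum_{u}x_{(u,v)}=1\text{ for all }v\in W\Big\}.$$
This polyhedral complex has one cell for each covering forest $F$, namely the product over $v\in W$ of the simplices spanned by the edges of $F$ entering $v$. If $F$ has $\rho(F)$ roots, this cell has dimension
$$|F|-k=m-\rho(F)\le m-1.\tag{2}$$

**Lemma 2.** *For every host, $X(\Gamma)$ is homotopy equivalent to $Y(\Gamma)$.*

*Proof:* Let $X^0(\Gamma)\subseteq X(\Gamma)$ be the union of the faces $[F,F']$ in which $F\subseteq F'$ are covering forests. A point of the cube lies in $X^0(\Gamma)$ exactly when its support is a forest and $\max_u x_{(u,v)}=1$ for all $v\in W$. Rescaling the coordinates entering each follower gives a homeomorphism $X^0(\Gamma)\cong Y(\Gamma)$.

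We show by induction on $k$ that $X^0(\Gamma)\hookrightarrow X(\Gamma)$ is a homotopy equivalence. For $k=0$, both spaces are points. For $k\ge1$, let $f$ have distinct tails, and shrink the coordinates in $E_f$ linearly to zero. By (1), this is a deformation retraction of $X_f$ onto $X(\Gamma_f)$. It preserves $X^0(\Gamma)\cap X_f$, since the heads of $f$ remain covered by $f$, and it retracts this subspace onto $X^0(\Gamma_f)$. By induction, $X^0(\Gamma)\cap X_f\hookrightarrow X_f$ is a homotopy equivalence. Proposition 1(3) completes the proof. ∎

### B. Networks without link restrictions

The host is *complete* if it contains every edge $(u,v)$ with $v\in W$ and $u\ne v$.

**Theorem 2.** *For the complete host, $X(\Gamma)$ is homotopy equivalent to a wedge of*
$$\beta=\sum_{j=1}^{k}(-1)^{k-j}\binom kj(j-1)^{n-1}$$
*spheres of dimension $m-1$. It has $(n-1)!$ components if $m=1$, and the host is rewirable if $m\ge2$.*

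*Proof:* We first show, by induction on $k$ and for all $m\ge1$, that $X(\Gamma)$ is $(m-2)$-connected. This is clear for $k=0$. If $f$ has distinct tails, then $\Gamma_f$ is a complete host with fewer followers and at least $m-|f|+1$ control nodes. By (1), $X_f$ is nonempty and $(m-|f|-1)$-connected. The nerve of the cover in Lemma 1 is therefore the join of $m$ sets of $k$ points, which is $(m-2)$-connected. Proposition 1(2) gives the claim.

By Lemma 2 and (2), $Y(\Gamma)$ is $(m-2)$-connected and has dimension at most $m-1$. Hence, it is homotopy equivalent to a wedge of $(m-1)$-spheres. For $m=1$, its points are the $(n-1)!$ chains that start at the control node and contain all nodes.

To count the spheres, let $\Delta_I$ be the complex of forests of $\Gamma$ whose heads all lie in $I\subseteq W$. By inclusion–exclusion,
$$\chi(Y(\Gamma))=\sum_{F\text{ covering}}(-1)^{|F|-k}=\sum_{I\subseteq W}(-1)^{|I|}\sum_{F\in\Delta_I}(-1)^{|F|}.$$
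Let $|I|=j\ge1$. By Cayley's formula for rooted forests, there are $\binom{j-1}{e}j^e$ forests on $I$ with $e$ edges, so their signed count is $(1-j)^{j-1}$. Each of the other $n-j$ nodes independently has either no outgoing edge or one of $j$ edges into $I$. Thus, the inner sum is $(1-j)^{n-1}$, and $\chi(Y(\Gamma))=1+(-1)^{m-1}\beta$. ∎

For example, let $Z=\{y,z\}$ and $W=\{a,b\}$. Then $Y(\Gamma)$ is a hexagon whose consecutive vertices are the pairs of chains
$$(yab,\,z),\quad(ya,\,zb),\quad(y,\,zba),\quad(yba,\,z),\quad(yb,\,za),\quad(y,\,zab),$$
in agreement with $\beta=1$.

## IV. Rewiring under Link Restrictions

For a general host, some of the sets $X_f$ are empty, and the preceding induction fails. We instead bound the homology of the complexes of forests and transfer the bound to $Y(\Gamma)$.

### A. The complex of forests

In this subsection, $D$ is any graph without self-loops on the nodes $1,\dots,p$, where $p\ge1$.

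**Definition 3.** A *layered forest* is a pair $(\pi,F)$, where $\pi=(L_1,\dots,L_r)$ is an ordered partition of the nodes into nonempty *layers*, and $F$ is a forest of $D$ each of whose edges lies inside a layer. A *split* of $L_i$ replaces it by two consecutive nonempty layers $L',L''$ such that no edge of $F$ goes from $L'$ to $L''$, and deletes the edges of $F$ from $L''$ to $L'$.

Let $\mathcal B^r$ be the free abelian group on the layered forests with $r$ layers. Define $d:\mathcal B^r\to\mathcal B^{r+1}$ by summing over all splits, with the sign $(-1)^i$ for a split of $L_i$. Then $d^2=0$. Indeed, splits of two different layers can be performed in two orders, with opposite signs. A division of one layer into three parts, with no edge of $F$ from an earlier part to a later one, also arises in two ways with opposite signs.

The complex $\mathcal B$ is modeled on the bar construction for the grafting product of Grossman and Larson [18]. Lemma 3 below is a version of the classical antisymmetrization map [19, Ch. XIII], and we prove it directly.

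An ordered partition corresponds to the *flag* $I_1\subset\dots\subset I_{r-1}$, where $I_j=L_1\cup\dots\cup L_j$. A split of $L_i$ inserts a set in position $i$ of the flag. Thus, for any family $\mathcal L$ of nonempty proper subsets, the flags in $\mathcal L$, with these signed insertions, form the augmented cochain complex of the order complex of $\mathcal L$. Here, $r$ layers correspond to dimension $r-2$.

**Lemma 3.** $H^r(\mathcal B)\cong\tilde H_{p-r-1}(\Delta(D))$.

*Proof:* We define a map $\psi$ from $\mathcal B$ to the augmented chain complex of $\Delta(D)$. Put $\psi(\pi,F)=0$ unless every layer is a single tree of $F$. In that case, let $c_i$ be the root in $L_i$, let $a_1<\dots<a_{p-r}$ be the other nodes, and let $e_j$ be the edge of $F$ leaving $a_j$. Put
$$\psi(\pi,F)=\operatorname{sgn}(c_1,\dots,c_r,a_1,\dots,a_{p-r})\,[e_1,\dots,e_{p-r}].$$

We claim that $\psi d=(-1)^r\partial\psi$ on $\mathcal B^r$. Suppose first that some layer is not a single tree. A split can then contribute to $\psi d$ only if that layer consists of two trees and every other layer is one tree. The two orders of these two trees cancel.

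Suppose next that every layer is one tree. The contributing splits are those that delete exactly one edge, and there is one for each $e_j$. If $e_j$ lies in $L_i$, the new root $a_j$ is placed immediately after $c_i$, passing $(r-i)+(j-1)$ entries. Including the sign of the split, we obtain the factor $(-1)^r(-1)^{j-1}$. This proves the claim, so $\psi$ is a chain map once these signs are attached to $\partial$.

Filter both complexes by the number of edges. The graded pieces are direct sums over forests $F$. If $F$ has $\rho$ trees, its summand in $\mathcal B$ is spanned by the ordered partitions of the set of trees. This is the augmented cochain complex of the barycentric subdivision of the boundary of a $(\rho-1)$-simplex. Its only cohomology is $\mathbb Z$ in degree $r=\rho$, generated by any one partition into single trees. The map $\psi$ sends this generator to $\pm F$. Hence, $\psi$ induces an isomorphism on the cohomology of each graded piece, and therefore of the whole complex. ∎

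A second filtration of the same complex brings in the independence number.

**Lemma 4.** $H^r(\mathcal B)=0$ *for* $r>\alpha(D)$.

*Proof:* Given $(\pi,F)$, join each root of $F$ that has an out-neighbor in an earlier layer to the largest such out-neighbor. Here and below, out-neighbors are taken in $D$. The result is a forest $\Phi$, called the *completion* of $(\pi,F)$. Let $\phi(a)$ be the head of the edge of $\Phi$ leaving $a$, with $\phi(a)=0$ if $a$ is a root of $\Phi$.

A split does not decrease any $\phi(a)$. If the edge of $F$ leaving $a$ survives, $\phi(a)$ is unchanged. If that edge is deleted, its head is now in an earlier layer than $a$. If $a$ is a root of $F$, the set of nodes in earlier layers can only grow.

Consequently, filtering $\mathcal B$ by $\sum_a\phi(a)$ gives graded pieces that are direct sums of complexes $\mathcal B_\Phi$. The complex $\mathcal B_\Phi$ is spanned by the layered forests with completion $\Phi$, and its differential retains the splits that preserve $\Phi$. It suffices to prove the lemma for each $\mathcal B_\Phi$.

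Fix $\Phi$. Call a set $I$ of nodes *closed* if, for every node $a$:

- (C1) $a\in I$ implies $\phi(a)\in I\cup\{0\}$;
- (C2) if $\phi(a)\in I\cup\{0\}$ and $a$ has an out-neighbor $b\in I$ with $b>\phi(a)$, then $a\in I$.

A layered forest with completion $\Phi$ is determined by $\pi$, since $F$ must consist of the edges of $\Phi$ inside the layers. A partition $\pi$ occurs exactly when both of the following hold:

- (i) no edge of $\Phi$ goes to a later layer;
- (ii) if $\phi(a)$ is $0$ or lies in an earlier layer than $a$, then $a$ has no out-neighbor $b>\phi(a)$ in an earlier layer than $a$.

Condition (i) is equivalent to (C1) for all sets of the flag. Condition (ii) implies (C2) for each $I_j$, since for $a\notin I_j$ all nodes of $I_j$ are in earlier layers than $a$. Conversely, (C2) for $I_j$ gives (ii) for the nodes of $L_{j+1}$.

Thus, the generators of $\mathcal B_\Phi$ are the flags in the family $\mathcal L$ of nonempty proper closed sets. By (C1), every insertion of a closed set into such a flag is a split. Therefore, $H^r(\mathcal B_\Phi)$ is the reduced cohomology in dimension $r-2$ of the order complex of $\mathcal L$. If $\mathcal L$ is empty, only $r=1$ occurs, and we are done.

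Otherwise, let $M_1,\dots,M_t$ be the minimal members of $\mathcal L$. Intersections of closed sets are closed, so the $M_j$ are pairwise disjoint. By (C1), each $M_j$ contains a root $c_j$ of $\Phi$. If $(c_i,c_j)$ were an edge of $D$ with $i\neq j$, then (C2) would give $c_i\in M_j$. Hence, these roots are independent, and $t\le\alpha(D)$.

Cover the order complex of $\mathcal L$ by those of the $t$ families $\{I\in\mathcal L:I\supseteq M_j\}$. Every nonempty intersection of these families has a least member, so its order complex is a cone. By Proposition 1(1), the order complex of $\mathcal L$ is homotopy equivalent to a simplicial complex on $t$ vertices. Such a complex is a simplex or has dimension at most $t-2$. Hence, $H^r(\mathcal B_\Phi)=0$ for $r>t$. ∎

Lemmas 3 and 4 give the following result.

**Theorem 3.** *For every graph $D$ without self-loops on $p\ge1$ nodes, $\tilde H_i(\Delta(D))=0$ for all $i<p-\alpha(D)-1$.*

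### B. A Hall-type condition

For $I\subseteq W$, let $N(I)$ be the set of nodes outside $I$, including control nodes, that have an edge of $\Gamma$ into $I$.

**Definition 4.** The *surplus* of the host is
$$\sigma(\Gamma)=\min_{\emptyset\ne I\subseteq W}\big(|N(I)|-\alpha(\Gamma[I])\big).$$

We can now state the main result.

**Theorem 4.** *For every host, $\tilde H_i(X(\Gamma))=0$ for all $i<\sigma(\Gamma)$. In particular, $\Gamma$ is rewirable if*
$$|N(I)|>\alpha(\Gamma[I])\quad\text{for every nonempty }I\subseteq W.$$

*Proof:* Write $\sigma=\sigma(\Gamma)$. In this proof, augmented simplicial chain complexes are graded by the number of vertices of a simplex. Thus, a forest with $e$ edges has degree $e$.

As before, let $\Delta_I$ be the complex of forests of $\Gamma$ with all heads in $I$. For $I\ne\emptyset$, it is the join of $\Delta(\Gamma[I])$ with $|N(I)|$ nonempty discrete sets, namely the sets of edges from each $u\in N(I)$ into $I$. Joining with $q\ge1$ points replaces the homology by $q-1$ copies of it, shifted up by one. By Theorem 3,
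$$\text{the homology of }\Delta_I\text{ vanishes in degrees }e<|I|+\sigma.\tag{3}$$

The remaining step is [11, Thm. 2.3], applied with the edges colored by their heads. That theorem is stated over $\mathbb Q$, so we include a proof over $\mathbb Z$.

For $J\subseteq I\subseteq W$, let $C(I,J)$ be the quotient of the augmented chain complex of $\Delta_I$ spanned by the forests whose set of heads contains $J$. Let $\bar C(I,J)$ be the corresponding quotient for the full simplex on $I$, spanned by the sets between $J$ and $I$. The simplicial map sending an edge to its head induces a chain map $C(I,J)\to\bar C(I,J)$. Let $K(I,J)$ be its mapping cone, graded by $K_e=C_e\oplus\bar C_{e+1}$. We claim that
$$H_e(K(I,J))=0\quad\text{for }e<|I|+\sigma.\tag{4}$$

We use induction on $|J|$. Let $J=\emptyset$. If $I=\emptyset$, the chain map is an isomorphism. If $I\neq\emptyset$, then $\bar C(I,\emptyset)$ is acyclic, and (4) follows from (3). For the inductive step, each $v\in I\setminus J$ gives an exact sequence
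$$0\to K(I\setminus\{v\},J)\to K(I,J)\to K(I,J\cup\{v\})\to0.$$
In the long exact sequence, $H_e(K(I,J\cup\{v\}))$ lies between $H_e(K(I,J))$ and $H_{e-1}(K(I\setminus\{v\},J))$. Both vanish for $e<|I|+\sigma$, which proves (4).

The generators of $C(W,W)$ are the covering forests, and its differential deletes an edge whose head remains covered. Grouping the edges by their heads identifies it, up to the signs of the generators, with the cellular chain complex of $Y(\Gamma)$ shifted by $k$. The group $\bar C(W,W)=\mathbb Z$ supplies the augmentation. Thus, $H_{k+i}(K(W,W))\cong\tilde H_i(Y(\Gamma))$, and the result follows from (4) and Lemma 2. ∎

**Corollary 1.** *Let $\alpha=\alpha(\Gamma[W])$. Suppose that, after the deletion of any set of at most $\alpha$ nodes, every remaining follower is reachable in the host from a remaining control node. Then $\Gamma$ is rewirable.*

*Proof:* Deleting $N(I)$ makes a nonempty set $I\subseteq W$ unreachable. Hence, $|N(I)|>\alpha\ge\alpha(\Gamma[I])$. ∎

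We say that the host has *full access* if it contains every edge from $Z$ to $W$. In that case $|N(I)|\ge m$ for every nonempty $I\subseteq W$, with equality for $I=W$, so
$$\sigma(\Gamma)=m-\alpha(\Gamma[W]).\tag{5}$$
For such hosts, the case $i=-1$ of Theorem 4 is the Gallai–Milgram theorem, and the cases $i\ge0$ extend it. The next result shows that the range of vanishing is sharp for every nonnegative surplus.

**Proposition 2.** *Let $\Gamma$ have full access and $k\ge2$, and let $\Gamma[W]$ be a disjoint union of $\alpha\le m$ complete directed graphs. Then $\sigma(\Gamma)=m-\alpha$ and $\tilde H_{m-\alpha}(X(\Gamma))\neq0$. In particular, $\Gamma$ is not rewirable when $m=\alpha$.*

*Proof:* The value of the surplus follows from (5). Every forest has a root in each of the complete graphs, so $\dim Y(\Gamma)\le m-\alpha$ by (2). If $\tilde H_{m-\alpha}$ vanished, Theorem 4 would therefore give $\chi(Y(\Gamma))=1$.

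Some transposition of two followers is an automorphism of $\Gamma$. It fixes no covering forest, because an automorphism of a covering forest that fixes a node also fixes its out-neighbor, and every follower is reached from $Z$. The cells of $Y(\Gamma)$ thus come in pairs of equal dimension, so $\chi(Y(\Gamma))$ is even, a contradiction. ∎

## V. Construction of Rewiring Sequences

Throughout this section, $\Gamma$ has full access, $D=\Gamma[W]$, and $m>\alpha(D)$. We construct rewiring sequences of polynomial length, independently of §IV.

A *chain system* is a covering forest with exactly $k$ edges, that is, a set of $m$ node-disjoint chains with sources $Z$ that contain all nodes. A *move* replaces the edge entering a follower by an edge of $\Gamma$ from the sink of another chain. The union of the old and new systems is a covering forest, so a move amounts to two switches that preserve SSC. Moves are reversible.

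A *path partition* of a graph is an acyclic edge set in which all in-degrees and out-degrees are at most one. Isolated nodes count as paths. A path partition of $D$ is *admissible* if it has at most $m$ paths. A chain system *realizes* the admissible partition obtained by restricting it to $W$.

**Lemma 5.** *Let $D'$ be an acyclic spanning subgraph of $D$ that has a path partition with at most $m-1$ paths. Then any two chain systems realizing partitions contained in $D'$ are joined by at most $4k$ moves.*

*Proof:* The graph $D'\cup(Z\times W)$ is acyclic. Its chain systems are therefore exactly the injective maps $g$ that assign an in-neighbor to each follower. Changing one value of $g$ to an unused in-neighbor is a move.

Fix such a map $h$ that leaves a control node $z$ unused, and let $g\ne h$. If some $h(v)$ is unused by $g$, set $g(v)=h(v)$. Otherwise, $g$ and $h$ have the same image. In that case, choose $v$ with $g(v)\neq h(v)$ and set $g(v)=z$, after which a step of the first kind is possible. Every step of the first kind increases the number of agreements with $h$, and no step decreases it. Hence, every $g$ reaches $h$ in at most $2k$ moves. ∎

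We will drive every chain system into one fixed acyclic subgraph, defined by a depth-first search along reversed edges.

*Procedure 1:* Maintain a partition of $W$ into a set $U$ of unvisited nodes, a set $R$ of retired nodes, and a directed path $S$. When $S$ is nonempty, let $t$ be its first node. Initially, $U=W$. Repeat the following until $R=W$.

- *Push.* If $S$ is empty, move the smallest node of $U$ to $S$. If $S$ is nonempty and $t$ has an in-neighbor in $U$, move the smallest such node $u$ to the front of $S$, and call $(u,t)$ a *tree edge*.
- *Retire.* If no push is possible, move $t$ from $S$ to $R$.

The procedure takes $2k$ steps. Call an edge $(x,y)$ *backward* if $y$ is retired before $x$. The procedure has three properties.

- (P1) No edge goes from $U$ to $R$.
- (P2) Each node is the tail of at most one tree edge, and no tree edge is backward.
- (P3) If $(x,y)$ is backward, then a path of tree edges leads from $y$ to $x$.

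The first two are immediate. The third holds because $x$ lies on $S$ when $y$ is retired.

At any stage, let $D^*$ be $D[R\cup U]$ without the backward edges that have both ends in $R$. Initially $D^*=D$, and at the end $D^*$ is an acyclic spanning subgraph of $D$.

**Lemma 6.** *At any stage, let $P$ be a path partition of $D^*$ with $m$ paths. Then there are edges $(a_1,b_1),\dots,(a_l,b_l)$ of $D^*$, with distinct heads, such that:*

1. *$a_1$ is the last node of a path of $P$, and $b_l$ is the first node of a path of $P$;*
2. *$(a_{i+1},b_i)\in P$ for $1\le i<l$;*
3. *the union of $P$ with these edges is acyclic.*

*In particular, replacing the edges $(a_{i+1},b_i)$ by the edges $(a_i,b_i)$ gives a path partition with $m-1$ paths.*

*Proof:* We mark nodes one at a time. Call a node *free* if it is the last node of its path or its successor in $P$ is marked. An unmarked node $b$ may be marked using an edge $(a,b)$ of $D^*$ whose tail is free. If $b\in U$, we also require $b$ to be free. If both $a,b\in U$, we further require $a$ to be unmarked. Record the edge used, and stop when the first node of some path is marked.

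List $R$ in order of retirement, then the unmarked nodes of $U$ in an order compatible with $P$, and then the marked nodes of $U$ in reverse order of marking. By (P1) and the marking rules, all edges of $P$ and all recorded edges go forward in this list. Their union is therefore acyclic.

If a first node is marked, trace back from it. The tail of its recorded edge is either a last node or the predecessor of a node marked earlier. Repeating this gives the required edges.

It remains to exclude the case in which no further node can be marked and all first nodes are unmarked. Let $J$ be the set of free unmarked nodes, and let $M$ be the set of marked nodes that are not free. On each path, the nodes of $J$ end the maximal unmarked segments, and the nodes of $M$ immediately precede all but the first of these segments. Hence,
$$|J|=|M|+m.$$

No edge of $D^*$ joins two nodes of $J$, since it would allow a further mark. Let $J_1$ be the set of tails of the edges of $D[J]$. All these edges are backward and lie inside $R$. By (P2) and (P3), for each $x\in J_1$ there is a path of tree edges in $D^*[R]$ from another node $y\in J$ to $x$.

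An unmarked node of $R$ has no free in-neighbor in $D^*$. Since $y$ is free, the second node of this path is marked. Let $\nu(x)$ be the last marked node on the path. Every node from $\nu(x)$ up to, but excluding, $x$ is followed on this path by an unmarked node of $R$, so it is not free. Thus, $\nu(x)\in M$, and $x$ is the first free node reached from $\nu(x)$ along tree edges.

By (P2), $\nu$ is injective. Therefore, $J\setminus J_1$ is an independent set of $D$ of size at least $m>\alpha(D)$, a contradiction. ∎

An *exchange* turns one admissible partition into another by adding an edge, deleting an edge, or replacing an edge by one with the same tail.

**Lemma 7.** *If $Q$ arises from $P$ by an exchange, then any realization of $P$ can be turned into a realization of $Q$ by at most $4k$ moves.*

*Proof:* The graph $P\cup Q$ is acyclic, since a directed cycle in it would lie in $P$ or in $Q$. If one of the partitions has fewer than $m$ paths, apply Lemma 5 to $P\cup Q$.

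Otherwise, both have $m$ paths, and $Q$ arises by replacing an edge $(a,b)$ with $(a,c)$. Here, $c$ is a first node of $P$ and $b$ is a first node of $Q$. Run the marking process of Lemma 6 on $P$, with $U=W$, but stop as soon as a first node of either $P$ or $Q$ is marked. Until then, $b$ and $c$ are unmarked, so $a$ is not free in either partition. Hence, the run is valid for both partitions, and $a$ is never marked.

List the unmarked nodes in a topological order of $P\cup Q$, followed by the marked nodes in reverse order of marking. All edges of $P\cup Q$ and all recorded edges go forward, so they form an acyclic graph $D'$. Tracing back from the last mark, in $P$ or in $Q$ as appropriate, gives a path partition of $D'$ with $m-1$ paths. Lemma 5 now applies. ∎

**Theorem 5.** *Let $\Gamma$ have full access, and let $m>\alpha(\Gamma[W])$. Any two SSC subgraphs $G,G'$ of $\Gamma$ are joined by a rewiring sequence with at most $|E(G)|+|E(G')|+O(k^3)$ switches, where the implied constant is absolute. The sequence can be computed in polynomial time.*

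*Proof:* Delete from $G$, one at a time, the edges not used in a fixed list of forces. The list remains valid, and a chain system is left [1, Prop. 3]. We then follow Procedure 1, using exchanges to maintain the following invariant.

> The current partition consists of the path $S$, if it is nonempty, and a path partition of $D^*$ with at most $m-1$ paths.

First, we show how to restore the invariant from a weaker situation. Suppose that $P$ is a path partition of $D^*$ with at most $m$ paths, and that $S$, if nonempty, is appended to a last node $w$ of $P$ by the edge $(w,t)$.

If $P$ has fewer than $m$ paths, delete $(w,t)$ when it is present. Otherwise, take the edges of Lemma 6, and for $i=l,l-1,\dots,2$, replace $(a_i,b_{i-1})$ by $(a_i,b_i)$. If $S$ is nonempty and $a_1=w$, finish by replacing $(w,t)$ with $(a_1,b_1)$. In the other cases, add $(a_1,b_1)$ and then delete $(w,t)$ when it is present.

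Each $b_i$ has no entering edge just before $(a_i,b_i)$ is inserted. No cycle arises, by Lemma 6 and because none of the edges used leaves the set $S$. The number of paths never exceeds $m$. Hence, these are at most $k+1$ exchanges, and they restore the invariant. In particular, they establish it at the start, when $S$ is empty.

Now consider one step of Procedure 1. If $t$ is retired, regard it as a new one-node path of $D^*$, with the rest of $S$ appended to it. This is the weaker situation above.

If $u$ is pushed, write the path containing it as $P_1uP_2$. Replace the paths $P_1uP_2$ and $S$ by $P_1uS$ and $P_2$, omitting empty paths. This takes at most one exchange. If $P_1$ is empty, the invariant holds for the new path $uS$. Otherwise, we are again in the weaker situation.

After $O(k^2)$ exchanges, we reach a partition of the final graph $D^*$ with at most $m-1$ paths. By Lemma 7, this takes $O(k^3)$ moves. The final graph $D^*$ is acyclic and does not depend on $G$. Do the same for $G'$, join the two resulting chain systems by Lemma 5, and reverse the sequence for $G'$. All the constructions used take polynomial time. ∎

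For example, let the followers be agents that can be linked whenever they are within a given range, and suppose that they occupy a region covered by $q$ sets of diameter at most that range. Then $\alpha(D)\le q$. Hence, $q+1$ control nodes with full access allow every SSC topology to be reached from every other one, however many agents there are.

## VI. Conclusion

We studied how the classes of SSC networks introduced in [1] are joined to one another. For an arbitrary directed host, a positive surplus guarantees edge-by-edge rewiring, and the reduced homology of the rewiring complex vanishes below the surplus. This bound is sharp, although a positive surplus is not necessary for an individual host to be rewirable. For the complete host we determined the homotopy type, and for hosts with full access and positive surplus we gave a polynomial-time rewiring algorithm. It remains open whether a positive surplus gives rewiring sequences of polynomial length without full access, and whether Theorem 4 holds for homotopy groups.
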